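# A Short Proof of the Robust Wisdom of the Crowd

Claude

*Autonomous unpublished manuscript*

**Abstract**

Finitely many myopic agents take turns choosing between two actions, and each sees whether the earlier choices succeeded or failed. There are two states, and each action is strictly better in one of them. With three or more agents, myopic choices maximize the expected total number of successes at every belief exactly when the success probabilities are symmetric across states or sum to one within each state (Kelley, 1974; Fershtman, 2026). This note gives a short, self-contained proof. Sufficiency comes from uncrossing two plans, and necessity from a table of four histories. Neither uses the usual recursion for the planner's advantage function.

*Keywords:* Observational learning; two-armed bandit; myopic policy; uncrossing.

## 1 Introduction

Agents who learn from one another's outcomes produce information for which they are not paid. For some success probabilities this never matters, because a planner would always choose what the agents choose for themselves. These probabilities have been characterized. Can the characterization be proved without analyzing the planner's incentives belief by belief?

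An example suggests where to look. Two actions succeed with the following probabilities.

| | state $A$ | state $B$ |
|---|---|---|
| action $\alpha$ | $1$ | $1/2$ |
| action $\beta$ | $1/4$ | $3/4$ |

If state $A$ has probability $1/4$, the first agent is indifferent. Whichever action she takes, a myopic second agent succeeds with probability $23/32$. A myopic third agent, however, succeeds with probability $98/128$ if the first action was $\alpha$, and $95/128$ if it was $\beta$. At a prior slightly below $1/4$, the first agent therefore chooses $\beta$, although a planner with three agents would choose $\alpha$.

This note shows that the whole characterization comes down to such a comparison. The equilibrium is efficient at all beliefs if and only if the planner is indifferent at the one belief where the agents are, whatever the number of agents remaining. The reason is that any two plans can be uncrossed, which shows that a higher prior on $A$ never leads the planner to use $\alpha$ less often. Symmetric and competing-actions structures pass this test by inspection. With three agents, a single identity shows that no other structure does, provided each action is strictly better in one state.

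Section 2 sets up the model, Section 3 states the results, and Section 4 adds an extension. The Appendix contains the proofs.

### 1.1 Related literature

The results proved here are Theorems 1 and 2, Corollary 1 and Proposition 2 of Fershtman (2026). The planner faces a Bernoulli two-armed bandit with a two-point prior, and in that language the characterization goes back to Kelley (1974); see also Berry and Fristedt (1985). The symmetric case is due to Feldman (1962). Bradt, Johnson and Karlin (1956) had earlier treated structures that belong to both classes.

The standard proof of sufficiency derives a recursion for the advantage of one action over the other, and shows by induction that this advantage is monotone in the belief. This is the route of Feldman (1962), Rodman (1978), Chen, Lin and Zhang (2022) and Fershtman (2026). As I recall, it is also Kelley's, although I did not have his full text at hand. For necessity, Fershtman computes the two-agent advantage on five intervals and then locates four posteriors among them, case by case. The proof below needs none of these steps.

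Several ingredients are borrowed. Viewing a bandit strategy as a lattice path follows Mandelbaum and Vanderbei (1981) and Mandelbaum (1986). Comparing two optimizers with their join and meet is the method of Topkis (1978). Fershtman already tests necessity at the indifference belief with two and three agents, and observes that competing actions are equally informative. What I have not seen elsewhere is the use of uncrossing to prove myopic optimality, and the direct derivation of identity (3).

## 2 A Model

Agents $1,\dots,N$ move in order. Each chooses $\alpha$ or $\beta$ after observing all earlier actions and outcomes, and earns $1$ for a success and $0$ for a failure. Given the state, $A$ or $B$, trials are independent with the following success probabilities.

| | state $A$ | state $B$ |
|---|---|---|
| action $\alpha$ | $a$ | $c$ |
| action $\beta$ | $b$ | $d$ |

The *information structure* is $q=(a,b,c,d)\in[0,1]^4$. Throughout, we assume
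$$a>b\qquad\text{and}\qquad d>c.$$
Up to the names of the actions, this excludes only the case in which one action is weakly dominant. There, information is worthless and the equilibrium is trivially efficient. (Fershtman writes weak inequalities, but sets the dominant case aside and uses strict ones in his proofs.)

A *belief* $p$ is the probability of state $A$. Put
$$x_p=p(a-b),\qquad y_p=(1-p)(d-c).$$
An action is *myopic* at $p$ if it maximizes the current probability of success. The current gain from choosing $\alpha$ over $\beta$ is $x_p-y_p$, which vanishes at a single belief $\hat p\in(0,1)$. Thus only $\alpha$ is myopic above $\hat p$, only $\beta$ is myopic below it, and both are myopic at $\hat p$. The equilibrium policy $\pi^E$ takes myopic actions.

A *plan* for $n$ agents assigns an action to each history of length less than $n$. There are finitely many plans, and randomizing among them cannot improve on the best one. The *welfare* $W_p(\sigma)$ of a plan $\sigma$ is its expected number of successes under the prior $p$. An action is *optimal at $(n,p)$* if it is the first action of an $n$-agent plan that maximizes $W_p$. The efficient policy $\pi^W$ takes such an action when $n$ agents remain and the belief is $p$. As usual, a plan that takes an optimal action after every history it reaches is an optimal plan.

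Write $\pi^E\equiv\pi^W$ if, for all $n\le N$ and $p\in[0,1]$, the optimal actions at $(n,p)$ are exactly the myopic actions at $p$.

Finally, *relabeling* means exchanging $\alpha$ with $\beta$ and $A$ with $B$. It replaces $(a,b,c,d)$ by $(d,c,b,a)$ and $p$ by $1-p$.

## 3 Main results

**Definition 1 (The two classes).** The structure $q$ is *symmetric*, written $q\in S$, if $a=d$ and $b=c$. It has *competing actions*, written $q\in C$, if $a+b=c+d=1$.

### 3.1 Sufficiency

**Theorem 1 (Sufficiency).** *For every $q\in S\cup C$ and every $N\ge1$, $\pi^E\equiv\pi^W$.*

The proof rests on two lemmas, neither of which requires $q\in S\cup C$.

#### Uncrossing two plans

Given the state, draw in advance a list of $n$ independent outcomes for each action. The $k$th use of an action returns the $k$th entry of its list. In this way all $n$-agent plans can be run on the same two lists.

Let $m(\sigma)$ be the number of times that the plan $\sigma$ uses $\alpha$. Choosing $\alpha$ instead of $\beta$ raises an agent's success probability by $a-b$ in state $A$ and lowers it by $d-c$ in state $B$. Hence
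$$W_p(\sigma)=n\big(pb+(1-p)d\big)+x_p\,\mathbb E_A[m(\sigma)]-y_p\,\mathbb E_B[m(\sigma)],\tag{1}$$
where the subscripts $A$ and $B$ denote conditioning on the state.

**Lemma 1 (Uncrossing).** *Let $\sigma$ and $\tau$ be optimal $n$-agent plans for the priors $p$ and $p'$, where $p>p'$. Then $m(\sigma)\ge m(\tau)$ with probability one in each state.*

The idea is that the larger and the smaller of the two counts are themselves the counts of plans. If the counts were ever in the wrong order, giving the larger to the prior $p$ and the smaller to $p'$ would raise the sum of the two welfares.

**Lemma 2 (One belief decides).**

1. *If both actions are optimal at $(n,\hat p)$ for every $n\le N$, then $\pi^E\equiv\pi^W$.*
2. *If only one action is optimal at $(n,\hat p)$, then for all $p$ in some open interval with endpoint $\hat p$, the unique myopic action is not optimal at $(n,p)$.*

Theorem 1 follows from part 1. At $\hat p$, the two actions are mirror images if $q\in S$, and they give the same payoff and the same information if $q\in C$.

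### 3.2 Necessity

Fix the prior $\hat p$, and consider a plan in which every agent is myopic. For a history $h$, let
$$e(h)=\mathbb P_A(h)-\mathbb P_B(h)$$
under this plan. An agent who observes $h$ chooses $\alpha$ if $e(h)>0$ and $\beta$ if $e(h)<0$. Since $x_{\hat p}=y_{\hat p}$, the reasoning behind (1) shows that agent $i$ succeeds with probability
$$\hat pb+(1-\hat p)d+x_{\hat p}L_i,\qquad L_i=\sum_{h\text{ of length }i-1}e(h)^+,\tag{2}$$
where $z^+=\max\{z,0\}$. The number $L_i$ is the total variation distance between the distributions of her observations in the two states, so it does not depend on how the states are named.

Write $L_i^\alpha$ or $L_i^\beta$ according to the first agent's action. Comparing $L_2^\alpha$ with $L_2^\beta$ settles the case of two agents.

**Proposition 1 (Two agents).** *For $N=2$, $\pi^E\equiv\pi^W$ holds exactly when $a+b=c+d$.*

When $a+b=c+d$, the Appendix lists the four histories that the third agent can observe and obtains
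$$L_3^\alpha-L_3^\beta=\frac{a-c}{2}\Big(|a+c-1|-|b+d-1|\Big).\tag{3}$$
Two numbers have the same absolute value when they are equal or opposite. Here these two possibilities are precisely $S$ and $C$.

**Theorem 2 (Necessity).** *Let $N\ge3$ and $q\notin S\cup C$. There are an agent $i\in\{N-2,N-1\}$ and an open interval of beliefs, with endpoint $\hat p$, on which her unique myopic action is not optimal. Each of these beliefs is her posterior for some prior in $(0,1)$ and some observed history.*

**Corollary 1 (Characterization).** *For each $N\ge3$, $\pi^E\equiv\pi^W$ holds exactly when $q\in S\cup C$.*

The disagreement in Theorem 2 is strict, so no tie-breaking rule can remove it.

## 4 Concluding remarks and extensions

The characterization compares the two policies at all histories, including those that the equilibrium does not reach. The next result, which is not needed for Corollary 1, shows that the inefficiency also appears on the equilibrium path.

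**Proposition 2 (Welfare loss).** *Let $N\ge3$ and $q\notin S\cup C$. For some prior in $(0,1)$, every equilibrium has strictly lower welfare than an optimal plan.*

Thus, for each $N\ge3$, the set $S\cup C$ also characterizes when equilibrium welfare is maximal for every prior.

## A Appendix

**Proof of Lemma 1.** Say that a plan *visits* $(j,k)$ if its first $j+k$ actions consist of $j$ uses of $\alpha$ and $k$ uses of $\beta$. Whether a plan visits $(j,k)$, and if so what it does next, is determined by the first $j$ entries of the $\alpha$-list and the first $k$ entries of the $\beta$-list: run the plan on these entries until it asks for another. A planner at $(j,k)$ has seen exactly these entries. The following rule is therefore a plan, which we call $\sigma\vee\tau$:

> At $(j,k)$, choose $\alpha$ if and only if at least one of $\sigma$ and $\tau$ visits $(j,k)$ and chooses $\alpha$ there.

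By induction on time, the running $\alpha$-count of $\sigma\vee\tau$ is the maximum of those of $\sigma$ and $\tau$. Indeed, if their counts are equal, both plans visit the current point, and the maximum grows exactly when one of them chooses $\alpha$. If their counts differ, $\sigma\vee\tau$ copies the plan with the larger count, which cannot be overtaken in one step. Exchanging $\alpha$ and $\beta$ in the rule gives a plan $\sigma\wedge\tau$ whose $\alpha$-count is the minimum.

Let $G=(m(\tau)-m(\sigma))^+$. Then $m(\sigma\vee\tau)=m(\sigma)+G$ and $m(\sigma\wedge\tau)=m(\tau)-G$. By (1), the optimality of $\sigma$ at $p$ and of $\tau$ at $p'$ gives
$$x_p\,\mathbb E_A[G]\le y_p\,\mathbb E_B[G],\qquad y_{p'}\,\mathbb E_B[G]\le x_{p'}\,\mathbb E_A[G].$$
Adding these yields $(x_p-x_{p'})\,\mathbb E_A[G]+(y_{p'}-y_p)\,\mathbb E_B[G]\le0$. Both coefficients are positive, so $G=0$ with probability one in each state. ∎

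**Proof of Lemma 2.** *Part 1.* Let $n\le N$, and assume inductively that optimal and myopic actions coincide when fewer than $n$ agents remain. They coincide at $(n,\hat p)$ by hypothesis. By relabeling, it suffices to show that every optimal plan $\sigma$ for a prior $p>\hat p$ begins with $\alpha$.

Let $\tau$ be the plan that acts myopically from the prior $\hat p$ and breaks ties in favor of $\alpha$. Its first action is optimal by hypothesis, and its later actions are optimal by induction. So $\tau$ is optimal at $\hat p$.

Pick an outcome of $\alpha$ that is possible in $A$ and at least as likely in $A$ as in $B$: success if $a\ge c$, and failure otherwise. With positive probability in state $A$, the $\alpha$-list contains only this outcome. The belief under $\tau$ then never falls below $\hat p$, so $m(\tau)=n$. By Lemma 1, $m(\sigma)=n$ with positive probability. Hence $\sigma$ begins with $\alpha$.

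*Part 2.* The highest welfare attainable with a given first action is a maximum of finitely many affine functions of $p$, so it is continuous. The action that is uniquely optimal at $\hat p$ therefore remains so on both sides of $\hat p$. On one side, only the other action is myopic. ∎

**Proof of Theorem 1.** By Lemma 2, it suffices to show that both actions are optimal at $(n,\hat p)$ for every $n$.

If $q\in S$, then $\hat p=1/2$ and relabeling leaves the problem unchanged. It turns an optimal plan into an optimal plan with the other first action.

If $q\in C$, then in each state $\beta$ fails with the probability with which $\alpha$ succeeds. The two actions thus induce the same distribution of posteriors, and so the same optimal continuation welfare. At $\hat p$ they also give the same current payoff. ∎

**Proof of Proposition 1.** For the last agent, optimal and myopic actions coincide. By (2), both actions are therefore optimal at $(2,\hat p)$ if and only if $L_2^\alpha=|a-c|$ equals $L_2^\beta=|d-b|$. Since $(a-c)+(d-b)>0$, this holds if and only if $a-c=d-b$, and the common value is then positive. Now apply Lemma 2. ∎

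**Proof of Theorem 2.** Suppose that both actions are optimal at $(2,\hat p)$ and at $(3,\hat p)$. We show that $q\in S\cup C$.

By the preceding proof, $a-c=d-b=:\delta>0$. By Lemma 2, the myopic three-agent plans from $\hat p$ are optimal whichever action they start with. Their first two agents have the same payoffs, so (2) gives $L_3^\alpha=L_3^\beta$.

Put $s=a+c$ and $t=b+d$. If the first agent chooses $\alpha$, the second chooses $\alpha$ after a success and $\beta$ after a failure. The third observes one of four histories.

| $h$ | $e(h)$ |
|---|---|
| $\alpha$ succeeds, $\alpha$ succeeds | $a^2-c^2=\delta s$ |
| $\alpha$ succeeds, $\alpha$ fails | $a(1-a)-c(1-c)=\delta(1-s)$ |
| $\alpha$ fails, $\beta$ succeeds | $(1-a)b-(1-c)d\le0$ |
| $\alpha$ fails, $\beta$ fails | $(1-a)(1-b)-(1-c)(1-d)=\delta(b-c)$ |

Summing the positive parts, and then relabeling, we get
$$L_3^\alpha=\delta\big[\max\{1,s\}+(b-c)^+\big],\qquad L_3^\beta=\delta\big[\max\{1,t\}+(c-b)^+\big].$$
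Now $(b-c)^+-(c-b)^+=b-c=(t-s)/2$, and $\max\{1,z\}=(1+z+|z-1|)/2$. Subtracting therefore gives (3), and so $|s-1|=|t-1|$. If $s=t$, then $b=c$ and $a=d$, so $q\in S$. If $s+t=2$, then $a+b=c+d=1$, so $q\in C$.

Hence, for $q\notin S\cup C$, only one action is optimal at $(n,\hat p)$ for some $n\in\{2,3\}$. Part 2 of Lemma 2 gives the required interval for agent $i=N-n+1$.

Finally, $q\ne(1,0,0,1)$ because $q\notin S$, so some action has an outcome that is possible in both states. Observing it $i-1$ times multiplies the prior odds by a fixed positive number. Every belief in $(0,1)$ is thus agent $i$'s posterior after this history for some prior in $(0,1)$. ∎

Theorems 1 and 2 together prove Corollary 1. It remains to prove the extension in Section 4.

**Proof of Proposition 2.** Suppose first that $a\notin\{c,1\}$. Then $\alpha$ has an outcome that is possible in both states and strictly lowers the belief: failure if $a>c$, and success if $a<c$. Take the agent $i$ and a belief $p$ in the interval from Theorem 2, and choose the prior so that $i-1$ repetitions of this outcome lead to $p$. If $p$ is close enough to $\hat p$, all earlier beliefs along this history exceed $\hat p$. Every equilibrium then reaches the history with positive probability and takes a suboptimal action there. Relabeling covers the case $d\notin\{b,1\}$.

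Now let $a\in\{c,1\}$ and $d\in\{b,1\}$, and put $u=a-c$ and $v=d-b$. From a prior above $\hat p$, the equilibrium uses $\alpha$ until an outcome reveals state $B$, and uses $\beta$ thereafter. In state $B$, each use of $\alpha$ reveals the state with probability $u$. For this plan,
$$\mathbb E_A[m]-\mathbb E_B[m]=\sum_{k=1}^{N-1}\big(1-(1-u)^k\big).$$
From a prior below $\hat p$, the equilibrium is the relabeled plan, for which the same formula holds with $v$ in place of $u$.

Since $u+v>0$, the equality $u=v$ would force $a=d=1$ and $b=c$, contrary to $q\notin S$. By (1), the two plans therefore have different welfare at $\hat p$. The worse plan remains worse at nearby priors, including those on the side of $\hat p$ where it is the equilibrium. ∎
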